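# Complete Markov properties for stratified chain regression graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified chain regression graphs describe sequences of joint categorical responses through arcs that vanish in given contexts. Their global Markov property lists some of the independencies of the model, but not all of them. In this work, we determine all of them, for strictly positive distributions and for arbitrary labels on the variables of earlier components. A context-specific independence holds throughout the model if and only if two sets of vertices are disconnected in a hypergraph, which is built from the labels by a reachability test and a parity test. Almost every distribution in the model has no further independence. The resulting independence model can violate the composition property. We characterize the graphs for which it does not, and for these we replace the hypergraph with an ordinary graph. In general, deciding an independence is PSPACE-complete, already with binary variables, two components and at most three parents per vertex. We also give the linear constraints and the dimension of the model for arbitrary labels.

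**Keywords:** Context-specific independence; stratified Markov properties; multivariate regression models; faithfulness; implication problem

## 1. Introduction

When categorical variables come in ordered groups of joint responses, their relationships can be described by a chain regression graph, see Drton [4] and Marchetti and Lupparelli [8]. The independencies of the model are read off by $m$-separation. This criterion is complete (Richardson and Spirtes [15]), and its statements form a compositional graphoid (Sadeghi and Lauritzen [16]).

The picture is less clear for context-specific independencies (CSIs), which hold only for some values of the conditioning variables. Boutilier et al. [2] gave a sufficient criterion for Bayesian networks. Nyman et al. [12] and Pensar et al. [13] represented CSIs by labeled arcs in undirected and directed graphs. For labeled directed acyclic graphs, Corander et al. [3] proved that deciding whether a CSI is implied is coNP-hard and gave sound inference rules, and Tikka et al. [19] proposed a recursive sufficient criterion. Duarte and Solus [5] obtained a global Markov property for a class of staged trees. None of these works treats joint responses linked by bidirected arcs.

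That step was taken by Nicolussi and Cazzaro [11], who introduced the stratified chain regression graphical model (SCRGM). Under conditions on the labels, their results state that the independencies read from the graph form a compositional graphoid (Theorem 3.1 in [11]), that the pairwise and global Markov properties are equivalent (Corollary 3.1), and that they correspond to linear constraints on regression parameters (Theorem 4.3). These results concern the statements that are read from the graph. They do not identify the statements that hold in the model, and the two lists differ already with four variables.

In this work, we describe the whole independence model of an SCRGM, for positive distributions and without the conditions on the labels. We give a Markov property that is both sound and complete, and we find exactly when the whole independence model is a compositional graphoid. Joint responses turn out to produce effects that a path criterion in the original graph misses. An independence can be transported between contexts along a long chain of labels. Moreover, an association can be present and yet cancel exactly in later variables. Accordingly, the implication problem is PSPACE-complete.

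Some of our tools come from earlier work. We use the additive interactions of Streitberg [18] and the polynomial argument for faithfulness of Meek [9]. The idea of detecting independence through the factorization of a multilinear polynomial into factors with disjoint variables appears, for product measures, in Miklau and Suciu [10].

The paper is organized as follows. Section 2 recalls the SCRGM. Section 3 contains the complete Markov property and the results on composition. Section 4 gives the parameterization. In Section 5, we apply the results to the implication problem, and Section 6 concludes. Appendix A.1 contains two auxiliary lemmas, and Appendix A.2 the proofs of the theorems.

## 2. Stratified chain regression graphical model

Let the finite set $V$ be partitioned into ordered *components* $T_1,\dots,T_s$. Each variable $X_v$ takes values in a finite set $\mathcal I_v$ with at least two categories, and $\mathcal I_C=\prod_{v\in C}\mathcal I_v$. The elements of $\mathcal I_V$ are the *cells*. All distributions are strictly positive.

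We put $\mathrm{pre}(T_h)=T_1\cup\dots\cup T_{h-1}$, and we use the same notation for the vertices and the nonempty subsets of $T_h$. An element $z$ of $\mathcal I_{\mathrm{pre}(T_h)}$ is a *past* of $T_h$. We write $z^{t\to j}$ for $z$ with coordinate $t$ set to $j$, and $z_{-t}$ for $z$ with this coordinate removed. The *$t$-line* through $z$ is $\{z^{t\to j}:j\in\mathcal I_t\}$.

For disjoint sets $A,B,C$ and a *context* $c\in\mathcal I_C$, the statement $\langle A,B\mid c\rangle$ means $X_A\perp\!\!\!\perp X_B\mid X_C=c$. The statement $\langle A,B\mid C;\mathcal K_C\rangle$ of [11] is the conjunction of these over $c\in\mathcal K_C$, so single contexts suffice. We write $\langle A,B\mid c,D\rangle$ for the conjunction of $\langle A,B\mid c,d\rangle$ over $d\in\mathcal I_D$.

**Definition 2.1.** A set of statements is a *compositional graphoid* if it is closed under the following rules.

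- S1. $\langle A,B\mid c\rangle$ implies $\langle B,A\mid c\rangle$.
- S2. $\langle A,B\cup D\mid c\rangle$ implies $\langle A,B\mid c\rangle$.
- S3. $\langle A,B\cup D\mid c\rangle$ implies $\langle A,B\mid c,D\rangle$.
- S4. $\langle A,B\mid c,D\rangle$ and $\langle A,D\mid c\rangle$ imply $\langle A,B\cup D\mid c\rangle$.
- S5. $\langle A,B\mid c,D\rangle$ and $\langle A,D\mid c,B\rangle$ imply $\langle A,B\cup D\mid c\rangle$.
- S6. $\langle A,B\mid c\rangle$ and $\langle A,D\mid c\rangle$ imply $\langle A,B\cup D\mid c\rangle$ *(composition)*.

The statements of any positive distribution satisfy S1–S5.

**Definition 2.2.** A *stratified chain graph* (SCG) $\mathcal G$ assigns a *label* to every possible arc. The label of an arrow $t\to v$, with $t\in\mathrm{pre}(v)$, is a subset of $\mathcal I_{\mathrm{pre}(v)\setminus t}$. The label of an arc $u\leftrightarrow v$ within a component is a subset of $\mathcal I_{\mathrm{pre}(v)}$. For a cell $x$, the graph $\mathcal G_x$ consists of the arcs whose label does not contain the restriction of $x$.

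Thus, a label lists the contexts in which the arc is absent. An unlabeled arc has the empty label, and a missing arc has the full label. The arcs of $\mathcal G_x$ with an arrowhead in $T_h$ depend only on the past $z$ of $T_h$, and we denote them by $\mathcal G_z$. The *full graph* is the union of all the $\mathcal G_x$. The *reduced graph* $\mathcal G^R(c)$ is the union of the $\mathcal G_x$ over the cells that agree with $c$.

Lemma 2 of [11] imposes two conditions, referring to the full graph. The label of $u\leftrightarrow v$ involves only common parents of $u$ and $v$. The label of $t\to v$ involves only parents of $v$ that are adjacent to $t$. We call such graphs *admissible*. Our general results do not assume admissibility, while all our examples and hardness constructions are admissible.

The *pairwise* statements of $\mathcal G$ are $\langle v,t\mid z_{-t}\rangle$ when $t\to v\notin\mathcal G_z$, and $\langle u,v\mid z\rangle$ when $u\leftrightarrow v\notin\mathcal G_z$. We take the *global stratified Markov property* of [11] in the following form: $\langle A,B\mid c\rangle$ holds whenever $A$ and $B$ are $m$-separated given $C$ in $\mathcal G^R(c)$. Corollary 3.1 below shows that this property defines the following model.

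**Definition 2.3.** The SCRGM $\mathcal M(\mathcal G)$ is the set of positive distributions such that, for every $h$, every past $z$ of $T_h$ and all disjoint nonempty $D,D'\subseteq T_h$:

- L1. $\langle D,t\mid z_{-t}\rangle$ holds if $t\in\mathrm{pre}(T_h)$ and $\mathcal G_z$ has no arrow from $t$ into $D$;
- L2. $\langle D,D'\mid z\rangle$ holds if $\mathcal G_z$ has no arc between $D$ and $D'$.

A statement is *valid* if it holds for every distribution in $\mathcal M(\mathcal G)$. We denote the set of valid statements by $\mathcal J^*(\mathcal G)$.

**Example 2.1.** Take binary variables, $T_1=\{1,2\}$, $T_2=\{3,4\}$, and all possible arcs. Let $1\to3$ and $1\to4$ be absent when $x_2=0$, and let $3\leftrightarrow4$ be absent when $x_1=1$. By L1, the law of $(X_3,X_4)$ is the same at the pasts $(0,0)$ and $(1,0)$. By L2, it is a product at $(1,0)$. Hence, $\langle3,4\mid(0,0)\rangle$ is valid, although the reduced graph of this context contains $3\leftrightarrow4$.

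## 3. Complete Markov property

### 3.1. Graphs with arbitrary labels

Example 2.1 suggests grouping the pasts at which a set of responses has the same law. The groups depend on the set.

**Definition 3.1.** Let $D\subseteq T_h$ be nonempty. The $t$-line through a past $z$ is *flat* for $D$ if $\mathcal G_z$ has no arrow from $t$ into $D$. The *$D$-classes* are the classes of the smallest equivalence relation on the pasts that identifies the points of each flat line.

A $D$-class $K$ is *free* if $D$ induces a connected subgraph of $\mathcal G_z$ for every $z\in K$, and it is *null* otherwise. If $K$ is free, we call $(D,K)$ a *term*, and we say that $D$ is free at each $z\in K$. Finally,
$$\mathrm{pa}_z(D)=\{t\in\mathrm{pre}(T_h):\text{ the $t$-line through $z$ is not contained in the $D$-class of }z\}.$$

A singleton is free at every past. We next select the sets that matter for a given statement. A function $\varphi$ on a product set *has an $S$-interaction* if, for some points $x$ and $x'$,
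$$\sum_{E\subseteq S}(-1)^{|E|}\varphi(x'_E,x_{-E})\ne0,\tag{1}$$
where $(x'_E,x_{-E})$ takes the coordinates in $E$ from $x'$ and the others from $x$. For the indicator of a set, this says that the set contains different numbers of even and odd corners of some box.

From now on, we fix $\langle A,B\mid c\rangle$, with $A$ and $B$ nonempty, and we put $W=A\cup B\cup C$.

**Definition 3.2.** Let $z$ be a past of $T_h$ that agrees with $c$. A nonempty set $D\subseteq T_h$ is *visible* at $z$ if there are a value $w\in\mathcal I_W$ extending $c$ and terms $(D_1,K_1),\dots,(D_r,K_r)$, $r\geq0$, with the following properties.

- The sets $D_i$ are pairwise disjoint and lie in components after $T_h$.
- With the past of $T_h$ held fixed at $z$, the indicator of
$$\{x:\ x_W=w,\ \ x_{\mathrm{pre}(D_i)}\in K_i\text{ for }i=1,\dots,r\}$$
has a $(D\cup D_1\cup\dots\cup D_r)$-interaction.

The hypergraph $\mathcal H(W,c)$ has vertex set $V$. It has the hyperedge
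$$D\cup\big(\mathrm{pa}_z(D)\setminus C\big)$$
whenever $D$ is both free and visible at a past $z$ that agrees with $c$.

Every nonempty subset of $W\cap T_h$ is visible, with $r=0$. Other sets can become visible through later terms. The definition involves only the labels and counts of cells. The main result is the following.

**Theorem 3.1.** *Let $\mathcal G$ be any SCG. The statement $\langle A,B\mid c\rangle$ belongs to $\mathcal J^*(\mathcal G)$ if and only if no connected component of $\mathcal H(W,c)$ meets both $A$ and $B$. Moreover, almost every distribution in $\mathcal M(\mathcal G)$ satisfies exactly the statements in $\mathcal J^*(\mathcal G)$.*

"Almost every" refers to Lebesgue measure on the parameters of Theorem 4.1. The next two examples show the roles of freeness and visibility.

**Example 3.1.** Let $T_1=\{1,2\}$ and $T_2=N\cup\{b\}$, with $|N|\geq2$. Put $\mathcal I_1=\{0,1\}$ and $\mathcal I_2=\{0\}\cup N$, and let the responses be binary. All possible arcs are in the full graph, with the following labels:

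- $2\to v$ is absent when $x_1=0$, for $v\in T_2$;
- $1\to v$ is absent when $x_2\notin\{0,v\}$, for $v\in T_2$;
- $b\leftrightarrow v$ is absent when $x_1=1$, for $v\in N$.

Let $z^0=(0,0)$. Suppose that $D$ contains $b$ and another vertex, and misses some $j\in N$. Its flat lines lead from $z^0$ to $(0,j)$ and then to $(1,j)$, where $b$ is isolated. Hence, $D$ is not free at $z^0$. For $D=T_2$, no $1$-line is flat, so the class of $z^0$ is $\{x_1=0\}$, which is free.

By Theorem 3.1, $\langle b,N\setminus j\mid z^0\rangle$ is valid for every $j\in N$, but $\langle b,N\mid z^0\rangle$ is not. With $|N|=2$, we get an admissible graph on five vertices for which $\mathcal J^*(\mathcal G)$ violates composition.

**Example 3.2 (Continuation of Example 3.1).** Let $N=\{3,4,5\}$, and add a last component $\{r\}$ with parents $3,4,5$. Let $4\to r$ be absent when $x_3=0$, and let $5\to r$ be absent when $x_3=1$. Consider $\langle r,b\mid z^0\rangle$.

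The indicator of each $\{r\}$-class ignores either $x_4$ or $x_5$. Thus, $T_2$ is free but not visible at $z^0$, the vertex $b$ is isolated in $\mathcal H(W,z^0)$, and the statement is valid. If the two labels are removed, $T_2$ becomes visible and the statement is no longer valid.

### 3.2. Closed graphs and composition

We now determine when an ordinary graph is enough. The first condition below is the maximality condition of Pensar et al. [13].

**Definition 3.3.** An SCG is *closed* if, for all pasts $z$:

- C1. $t\to v\in\mathcal G_z$ if and only if $t\in\mathrm{pa}_z(\{v\})$;
- C2. $u\leftrightarrow v\in\mathcal G_z$ if and only if $\{u,v\}$ is free at $z$.

The *closure* $\overline{\mathcal G}$ of an SCG is obtained in two steps. First, delete $t\to v$ from $\mathcal G_z$ whenever $t\notin\mathrm{pa}_z(\{v\})$. Then, in the resulting SCG, delete $u\leftrightarrow v$ at every past where $\{u,v\}$ is not free.

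The first step preserves the classes of singletons, and the second preserves all classes. Therefore, $\overline{\mathcal G}$ is closed. Clearly, $\mathcal M(\overline{\mathcal G})\subseteq\mathcal M(\mathcal G)$.

**Definition 3.4.** Let $z$ be a past of $T_h$ that agrees with $c$. A vertex $v\in T_h$ is *ancestral* for $W$ at $z$ if, for some cell $x$ agreeing with $z$ and $c$, the graph $\mathcal G_x$ has a directed path, possibly of length zero, from $v$ to $W$.

The *pruned graph* $\Gamma(W,c)$ contains, for each such $z$:

- the arrows $t\to v$ of $\mathcal G_z$ with $t\notin C$ and $v$ ancestral at $z$;
- the arcs $u\leftrightarrow v$ of $\mathcal G_z$ with both endpoints ancestral at $z$.

**Theorem 3.2.** *For any SCG $\mathcal G$, each of the following conditions implies the next.*

(a) *$A$ and $B$ are $m$-separated given $C$ in $\mathcal G^R(c)$.*

(b) *No path, whatever the directions of its arcs, joins $A$ and $B$ in $\Gamma(W,c)$.*

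(c) *$\langle A,B\mid c\rangle\in\mathcal J^*(\mathcal G)$.*

*Conditions (b) and (c) are equivalent for all statements if and only if $\mathcal G$ is closed.*

**Corollary 3.1.** *A positive distribution belongs to $\mathcal M(\mathcal G)$ if and only if it satisfies the global stratified Markov property.*

The next two results are the counterparts of Theorem 3.1 and Corollary 3.1 of [11] for the whole independence model.

**Theorem 3.3.** *For any SCG $\mathcal G$, the following conditions are equivalent.*

(a) *$\mathcal J^*(\mathcal G)$ is a compositional graphoid.*

(b) *$\mathcal M(\mathcal G)=\mathcal M(\overline{\mathcal G})$.*

(c) *$\mathcal G$ and $\overline{\mathcal G}$ have the same terms.*

*In this case, $\mathcal J^*(\mathcal G)$ is read from the pruned graphs of $\overline{\mathcal G}$.*

**Corollary 3.2.** *Let $P$ be a positive distribution whose statements satisfy composition. Then $P$ satisfies the pairwise statements of $\mathcal G$ if and only if it satisfies all the statements in $\mathcal J^*(\overline{\mathcal G})$. No further statement holds for all such distributions.*

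## 4. Parameterization for stratified chain regression graph models

For a nonempty $D\subseteq T_h$, let $p_D(\cdot\mid z)$ be the law of $X_D$ given the past $z$. The regression models of [11] are based on the multivariate logistic parameters of Glonek and McCullagh [6],
$$\eta_D(y_D\mid z)=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\log p_D(y_E,\mathbf 1_{D\setminus E}\mid z),$$
where $\mathbf 1$ denotes the baseline categories. We also use the interactions $\kappa_D$ of Streitberg [18]. They are defined recursively by
$$p_D(y_D\mid z)=\sum_{\pi\in\Pi(D)}\ \prod_{E\in\pi}\kappa_E(y_E\mid z),\tag{2}$$
where $\Pi(D)$ is the set of partitions of $D$.

A *contrast* on $\mathcal I_D$ is an array whose sum over any single coordinate vanishes. We attach to each term an array $\theta_{D,K}$ on $\mathcal I_D$. It has sum one if $|D|=1$, and it is a contrast if $|D|\geq2$. Together, these arrays form an affine space of dimension
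$$d=\sum_{\text{terms }(D,K)}\ \prod_{v\in D}(|\mathcal I_v|-1).$$

**Theorem 4.1.** *Let $\mathcal G$ be any SCG, and let $\xi$ stand for either $\eta$ or $\kappa$. A positive distribution belongs to $\mathcal M(\mathcal G)$ if and only if, for every $D$, the array $\xi_D(\cdot\mid z)$ is constant in $z$ on each free $D$-class and vanishes on each null $D$-class.*

*Setting $\kappa_D(\cdot\mid z)=\theta_{D,K}$ for $z\in K$ defines a polynomial diffeomorphism from a nonempty open subset of $\mathbb R^d$ onto $\mathcal M(\mathcal G)$. In particular, $\mathcal M(\mathcal G)$ is a curved exponential family of dimension $d$.*

This extends Theorem 4.3 of [11] to arbitrary labels, and it counts the degrees of freedom when the constraints of different labels overlap.

**Example 4.1 (Continuation of Example 2.1).** The first component has three terms. The sets $\{3\}$, $\{4\}$ and $\{3,4\}$ all have the classes $\{(0,0),(1,0)\}$, $\{(0,1)\}$ and $\{(1,1)\}$. For $\{3,4\}$, only the second class is free. Hence, $d=3+3+3+1=10$.

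## 5. Application to the implication problem

The *implication problem* asks whether a given statement belongs to $\mathcal J^*(\mathcal G)$. Each label is supplied as a table on the variables that it involves, or as a Boolean circuit.

For closed graphs, Theorem 3.2 gives a short certificate of dependence, namely a path together with the cells that justify its arcs. In general the problem is much harder.

**Theorem 5.1.** *The implication problem for SCGs is PSPACE-complete. It remains so for admissible graphs with binary variables, two components, at most three parents per vertex and labels given as tables, even when $A$ and $B$ are singletons.*

Consequently, unless NP equals PSPACE, neither the valid nor the invalid statements have certificates that can be checked in polynomial time. The source of this hardness is the reachability in Definition 3.1. The parity test in Definition 3.2 is a second, separate source.

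**Theorem 5.2.** *There is a family of admissible SCGs in which class membership and freeness are decidable in polynomial time, and whose implication problem is at least as hard as deciding whether two 3-CNF formulas on the same variables have equally many satisfying assignments.*

The latter is a standard complete problem for the counting class $\mathrm{C_=P}$ of Wagner [20].

## 6. Conclusions

We characterized all the context-specific independencies of an SCRGM and showed that almost every distribution of the model is faithful to them. They form a compositional graphoid exactly when the graph and its closure define the same model. In that case, they are read from an ordinary graph. For general labels, our criterion uses reachability and signed counts, and the results of Section 5 show that each of these carries its own computational hardness.

Our results assume strictly positive distributions and labels that refer to earlier components. Tables with structural zeros, and labels that refer to responses in the same component, are not covered.

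## Appendices

### A.1. Further results

Here we use Theorem 4.1, whose proof in Appendix A.2 does not depend on this subsection.

Let $\mathbb 1_j$ be the unit mass at $j$. The contrasts on $\mathcal I_D$ are spanned by the arrays $\bigotimes_{v\in D}(\mathbb 1_{y_v}-\mathbb 1_{y'_v})$. Hence, a function has no $D$-interaction exactly when its sum over $y_D$ against every contrast vanishes. Also, a function with a $D$-interaction has an $E$-interaction for every $E\subseteq D$.

We regard the $d$ free coordinates of $\theta$ as indeterminates. We put $\kappa_D(\cdot\mid z)=\theta_{D,K}$ on a free class $K$ and $\kappa_D(\cdot\mid z)=0$ on null classes. We define $p_D$ by (2), with $p_\varnothing=1$. We add indeterminates $\lambda_{v,j}$ for $v\in A\cup B$ and $j\in\mathcal I_v$, and we set
$$F_s(x)=1[x_C=c]\prod_{v\in A\cup B}\lambda_{v,x_v},\qquad F_{h-1}(z)=\sum_{y\in\mathcal I_{T_h}}p_{T_h}(y\mid z)\,F_h(z,y).\tag{3}$$
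The polynomial $F=F_0$ is the generating function of the probabilities $P(i_A,i_B,c)$. We say that a polynomial *involves* $\theta_{D,K}$ if it has positive degree in one of the free coordinates of this array. We use three facts.

- **(F1)** $F_h(x)\neq0$ if and only if $x$ agrees with $c$. For the "if" part, evaluate at the uniform distribution and $\lambda=1$.
- **(F2)** $F_h$ involves no term of $T_1,\dots,T_h$. For $D\subseteq T_h$, the polynomial $F_{h-1}(z)$ can involve $\theta_{D,K}$ only if $z\in K$.
- **(F3)** To *freeze* $T_h$ at $y$ means to substitute $\mathbb 1_{y_v}$ for every $\theta_{\{v\},K}$ with $v\in T_h$, and $0$ for all the other terms of $T_h$. This turns $F_{h-1}(z)$ into $F_h(z,y)$.

**Lemma A.1.** *Let $D\subseteq T_h$ be nonempty and let $z$ agree with $c$. Then $D$ is visible at $z$ if and only if $y\mapsto F_h(z,y)$ has a $D$-interaction. If $(D,K)$ is a term and $z\in K$, this holds if and only if $F_{h-1}(z)$ involves $\theta_{D,K}$.*

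**Proof.** Fix values $x_v$ for the vertices after $T_h$. For the terms of these later components, write $\theta_{\{v\},K}=\mathbb 1_{x_v}+\tau_{\{v\},K}$, and write $\theta_{E,K}=\tau_{E,K}$ when $|E|\geq2$. Every $\tau_{E,K}$ is a contrast, so
$$\tau_{E,K}=\sum_j\tau_{E,K}(j)\bigotimes_{v\in E}(\mathbb 1_{j_v}-\mathbb 1_{x_v}),$$
where $j$ runs over the values with $j_v\neq x_v$ for all $v\in E$. The numbers $\tau_{E,K}(j)$ are free coordinates.

Expand $F_h(z,y)$ by (2) and (3). Each monomial is specified by a value $w$, which gives the factor in $\lambda$, by terms $(D_i,K_i)$ with disjoint sets, and by values $j$ on $S=\bigcup_iD_i$. Let $\varphi$ be the corresponding indicator in Definition 3.2. The coefficient of the monomial is
$$(-1)^{|S|}\sum_{E\subseteq S}(-1)^{|E|}\varphi(z,y,j_E,x_{-E}).$$
Therefore, up to sign, the coefficients of an alternating sum of $F_h(z,\cdot)$ over $D$ are alternating sums (1) of these indicators over $D\cup S$. A sum (1) vanishes when $x$ and $x'$ coincide in one of its coordinates. Since the values $x_v$ were arbitrary, every nonzero sum in Definition 3.2 arises in this way. This proves the first claim.

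For the second claim, the derivative of $F_{h-1}(z)$ with respect to $\theta_{D,K}$, in the direction of a contrast $\tau$, is
$$\sum_y\tau(y_D)\,p_{T_h\setminus D}(y_{T_h\setminus D}\mid z)\,F_h(z,y).$$
It vanishes if $F_h(z,\cdot)$ has no $D$-interaction. Otherwise, let $y,y'$ witness the interaction and take $\tau=\bigotimes_{v\in D}(\mathbb 1_{y_v}-\mathbb 1_{y'_v})$. Freezing $T_h$ at $y$ turns the derivative into the nonzero alternating sum. □

**Lemma A.2.** *If $D$ is visible at $z$, then every $v\in D$ is ancestral at $z$. If C1 holds and $v$ is ancestral at $z$, then $\{v\}$ is visible at $z$.*

**Proof.** We first prove the following claim by downward induction on $h$. If $t\notin W$ and $F_h$ is not constant on the $t$-line through $x\in\mathcal I_{T_1\cup\dots\cup T_h}$, then there is a cell, agreeing with $x$ and $c$, whose graph has a directed path from $t$ to $W$.

For $h=s$ the claim is vacuous. Suppose that $F_{h-1}$ is not constant on the $t$-line through $z$. By (F1), $z$ agrees with $c$. If some $F_h(\cdot,y)$ is not constant on this line, the induction hypothesis applies.

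Otherwise, $\psi=F_h(z,\cdot)$ is the same function along the whole line. Let $E\subseteq T_h$ be the set of coordinates on which $\psi$ depends. Then $F_{h-1}$ is the sum of $\psi$ against $p_E$. If the line were flat for $E$, it would be flat for all subsets of $E$, and this sum would be constant on the line. Hence, $t\to v\in\mathcal G_z$ for some $v\in E$. Either $v\in W$, or the induction hypothesis gives a directed path from $v$ to $W$ in a cell that agrees with $z$ and $c$. Adding the arrow $t\to v$ proves the claim.

If $D\subseteq T_h$ is visible at $z$, then $F_h(z,\cdot)$ depends on each $v\in D$ by Lemma A.1. So $v\in W$, or the claim applies. This gives the first assertion.

For the second, we use induction on the length of a directed path from $v\in T_h$ to $W$ in $\mathcal G_x$, where $x$ agrees with $z$ and $c$. If $v\in W$, then $\{v\}$ is visible. Otherwise, let $v\to u$ be the first arrow, with $u\in T_l$. Put $z'=x_{\mathrm{pre}(u)}$, and let $K$ be its $\{u\}$-class.

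By induction and Lemma A.1, $F_{l-1}(z')$ involves $\theta_{\{u\},K}$. By C1, some point of the $v$-line through $z'$ is outside $K$, and by (F2) the value of $F_{l-1}$ at this point does not involve $\theta_{\{u\},K}$. These two different polynomials are obtained from two values of $F_h(z,\cdot)$ on one $v$-line, by the same freezing of $T_{h+1},\dots,T_{l-1}$. Thus, $F_h(z,\cdot)$ depends on $v$, and $\{v\}$ is visible. □

### A.2. Proofs

**Proof of Theorem 4.1.** Fix a past. Sum the right-hand side of (2) over $y_v$. A partition contributes zero if the block of $v$ carries a contrast. The partitions with the block $\{v\}$ give the right-hand side of (2) for $D\setminus v$.

By induction on $|D|$, it follows that $\kappa_D$ is a contrast when $|D|\geq2$. Conversely, take arrays of sum one for the singletons and contrasts for the larger sets. They define through (2) an array on $\mathcal I_{T_h}$ of total sum one, whose margins are again given by (2). Thus, $\kappa$ is a polynomial coordinate system, with polynomial inverse, on the arrays of total sum one.

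Both choices of $\xi$ have two properties.

1. The array $\xi_D$ is a function of $p_D$, and $(\xi_E)_{E\subseteq D}$ determines $p_D$. For $\kappa$ this is (2). For $\eta$ it is Theorem 2 of Bergsma and Rudas [1], by which complete hierarchical marginal log-linear parameters determine a positive distribution.
2. If $p_{D\cup D'}=p_Dp_{D'}$ for disjoint nonempty sets, then $\xi_{D\cup D'}=0$. For $\eta$ this follows by taking logarithms. For $\kappa$, induction on $|D\cup D'|$ reduces (2) to $p_{D\cup D'}=\kappa_{D\cup D'}+p_Dp_{D'}$.

Comparing $p_{D\cup D'}$ with $p_Dp_{D'}$, we see that they are equal if and only if $\xi_E=0$ for all $E\subseteq D\cup D'$ meeting both sets.

A line that is flat for $D$ is flat for its subsets. So L1 is equivalent to the constancy of every $\xi_D$ on the $D$-classes. If there is no arc between $D$ and $D'$, every $E\subseteq D\cup D'$ meeting both is disconnected. So L2 is equivalent to $\xi_E(\cdot\mid z)=0$ whenever $E$ is disconnected in $\mathcal G_z$. Together, these are the stated constraints.

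A positive distribution corresponds smoothly and bijectively to its conditional laws $p_{T_h}(\cdot\mid z)$. Hence, in the coordinates $\kappa$, the model is the intersection of an affine space of dimension $d$ with the open set where these laws are positive. This intersection contains the uniform distribution. □

**Proof of Theorem 3.1.** *Sufficiency.* Let $R$ be the union of the components of $\mathcal H(W,c)$ that meet $A$, let $Q=V\setminus R$, and suppose $B\subseteq Q$. We show by downward induction on $h$ that
$$F_h(x)=f_h(x_R)\,g_h(x_Q),\tag{4}$$
where the polynomial $f_h$ contains no $\lambda_{v,j}$ with $v\in B$, and $g_h$ contains none with $v\in A$. Here $x_R$ and $x_Q$ denote the coordinates of $x$ that lie in $R$ and $Q$. The case $h=s$ is clear.

Assume (4) for $h$, and let $z$ be a past of $T_h$ agreeing with $c$. Put $f=f_h(z_R,\cdot)$ and $g=g_h(z_Q,\cdot)$. By (F1), neither is identically zero. The alternating sums of $fg$ factorize, and the polynomial ring has no zero divisors. Hence, Lemma A.1 gives
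$$D\text{ is visible at }z\iff f\text{ has a }(D\cap R)\text{-interaction and }g\text{ has a }(D\cap Q)\text{-interaction},\tag{5}$$
where an $\varnothing$-interaction just means that the function is nonzero.

Expand $p_{T_h}$ in (3) by partitions, and consider a partition with a block $D$ that meets both $R$ and $Q$. This block is not both free and visible, because no hyperedge meets $R$ and $Q$. If it is not free, then $\kappa_D=0$. If it is not visible, the sum over $y_D$ vanishes, because $\kappa_D$ is a contrast. So only the partitions that respect $R$ and $Q$ contribute, and $F_{h-1}(z)=\phi(z)\chi(z)$, with
$$\phi(z)=\sum_{y_R}p_{T_h\cap R}(y_R\mid z)f(y_R),\qquad\chi(z)=\sum_{y_Q}p_{T_h\cap Q}(y_Q\mid z)g(y_Q).$$

We claim that $\phi(z)=\phi(z')$ when $z'=z^{t\to j}$ and $t\in Q\setminus C$. The function $f$ is the same at $z$ and $z'$. By (5), so are the visible subsets of $T_h\cap R$. We replace $\kappa_E(\cdot\mid z)$ by $\kappa_E(\cdot\mid z')$ in $\phi$, one set $E\subseteq T_h\cap R$ at a time.

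- Suppose that $E$ is visible and is free at $z$ or at $z'$. The corresponding hyperedge lies in $R$, so it does not contain $t$. Thus, $z$ and $z'$ are in the same $E$-class, and the two arrays are equal.
- Suppose that $E$ is free at neither past. Then both arrays are zero.
- Suppose that $E$ is not visible. The difference of the two arrays is a contrast, also when $|E|=1$. The other blocks of a partition containing $E$ do not depend on $y_E$, and $f$ has no $E$-interaction. So the replacement does not change $\phi$.

This proves the claim. On the pasts agreeing with $c$, therefore, $\phi$ depends only on $z_R$. Symmetrically, $\chi$ depends only on $z_Q$. Define $f_{h-1}$ and $g_{h-1}$ by these values, and by zero when their argument disagrees with $c$. Then (4) holds for $h-1$.

For $h=0$, equation (4) says that $P(i_A,i_B,c)$ is a function of $i_A$ times a function of $i_B$, for every $\theta$. Hence, the statement is valid.

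*Necessity.* Suppose that the statement is valid. The $2\times2$ minors of the matrix $(P(i_A,i_B,c))$ vanish on an open set of parameters, and so they vanish as polynomials. Divide one row by the greatest common divisor of its entries. By unique factorization, every row is a polynomial multiple of the resulting row. Hence,
$$F=F'F'',$$
where $F'$ contains no $\lambda_{v,j}$ with $v\in B$, and $F''$ contains none with $v\in A$.

For $v\in V$, let $\deg_v$ be the total degree in the free coordinates of all the $\theta_{D,K}$ with $v\in D$. A partition has exactly one block containing $v$, so $\deg_vF\leq1$. Degrees add under multiplication. Therefore, the sets
$$V'=\{v:\deg_vF'=1\},\qquad V''=\{v:\deg_vF''=1\}$$
are disjoint. Write $F'|_z$ for $F'$ with an initial sequence of components frozen at $z$. If $t\notin V'$, then $F'|_z$ does not depend on $z_t$. The same holds for $F''$ and $V''$.

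Freeze all the components at a cell $x$ agreeing with $c$. By (F3), $F'|_x\,F''|_x=\prod_{v\in A\cup B}\lambda_{v,x_v}$. So $F'|_x$ is a nonzero constant times $\prod_{v\in A}\lambda_{v,x_v}$, and it depends on $x_v$ for every $v\in A$. Hence, $A\subseteq V'$. Likewise, $B\subseteq V''$.

Now let $D\subseteq T_h$ be free and visible at $z$, and let $K$ be its class. By Lemma A.1, the polynomial $F_{h-1}(z)=F'|_z\,F''|_z$ involves $\theta_{D,K}$. By symmetry, we may assume that $F'|_z$ does. Then $D\subseteq V'$.

Let $t\in\mathrm{pre}(T_h)\setminus(C\cup V')$ and $j\in\mathcal I_t$. The polynomial $F_{h-1}(z^{t\to j})$ is nonzero by (F1), and it is a multiple of $F'|_{z^{t\to j}}=F'|_z$. So it involves $\theta_{D,K}$, and (F2) gives $z^{t\to j}\in K$. As $j$ is arbitrary, $t\notin\mathrm{pa}_z(D)$.

Thus, the whole hyperedge lies in $V'$. We have shown that every hyperedge lies in $V'$ or in $V''$, and so no component meets both $A$ and $B$.

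*Faithfulness.* If a statement is not valid, one of its $2\times2$ minors is a nonzero polynomial in $\theta$, whose zero set has measure zero. There are finitely many statements. □

**Proof of Theorem 3.2.** *(a) implies (b).* We use Theorem 1 of Richardson [14]. Two sets $A,B$ are $m$-separated given $C$ if and only if $C$ separates them in the augmented graph on the ancestors of $W$. In this graph, two vertices are adjacent when they are joined by a path whose inner vertices are all colliders.

A path from $A$ to $B$ in $\Gamma(W,c)$ lies among the ancestors of $W$ in $\mathcal G^R(c)$. It uses no arrow out of $C$, so its vertices in $C$ are colliders. Omitting these vertices gives a path in the augmented graph that avoids $C$, contradicting (a).

*(b) implies (c).* Let $D$ be free and visible at $z$. It is connected in $\mathcal G_z$, and its vertices are ancestral at $z$ by Lemma A.2. Each $t\in\mathrm{pa}_z(D)$ has an arrow into $D$ in $\mathcal G_z$. So every hyperedge of $\mathcal H(W,c)$ is connected in $\Gamma(W,c)$, and Theorem 3.1 applies.

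*For closed graphs, (c) implies (b).* Let the statement be valid, and take $R$ and $Q$ as in the proof of Theorem 3.1. Consider an arc of $\Gamma(W,c)$ arising at the past $z$.

If it is an arrow $t\to v$, then $\{v\}$ is visible by Lemma A.2, and $t\in\mathrm{pa}_z(\{v\})\setminus C$ by C1. So $t$ and $v$ share a hyperedge.

Suppose that it is $u\leftrightarrow v$, with $u\in R$ and $v\in Q$. Both singletons are visible by Lemma A.2, so $\{u,v\}$ is visible by (5). It is free by C2. This gives a hyperedge meeting $R$ and $Q$, which is impossible. Hence, no arc joins $R$ to $Q$.

*The converse.* If C1 fails, there is an arrow $t\to v\in\mathcal G_z$ whose $t$-line lies in one $\{v\}$-class. If C2 fails, there is an arc $u\leftrightarrow v\in\mathcal G_z$ at a past in a null $\{u,v\}$-class. By Theorem 4.1, the statement $\langle v,t\mid z_{-t}\rangle$ or $\langle u,v\mid z\rangle$, respectively, is valid. Its pruned graph contains the arc in question. □

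**Proof of Corollary 3.1.** One direction is the implication from (a) to (c) in Theorem 3.2. For the other, we check that L1 and L2 are $m$-separations in the reduced graphs of their contexts.

All the vertices of an $m$-connecting path are ancestors of $W$. In L1 they lie in $D\cup\mathrm{pre}(T_h)$, and in L2 they lie in $D\cup D'\cup\mathrm{pre}(T_h)$. In both cases, the path can leave $D$ only along an arrow whose tail is in the conditioning set. This tail is a non-collider, and it blocks the path. □

**Proof of Theorem 3.3 and Corollary 3.2.** *Step 1. If $\mathcal G$ is closed, then $\mathcal J^*(\mathcal G)$ satisfies S6.*

We use Theorem 3.2 and omit $c$ from the notation. Suppose that $\langle A,B\mid c\rangle$ and $\langle A,D\mid c\rangle$ are valid, and that a path leads from $A$ to $B\cup D$ in $\Gamma(A\cup B\cup D\cup C)$. Pruned graphs increase with $W$, so the path cannot lie entirely in $\Gamma(A\cup C)$.

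Take its first arc outside $\Gamma(A\cup C)$, arising at a past $z$. Among the endpoints that Definition 3.4 requires to be ancestral, some vertex $v$ is not ancestral for $A\cup C$ at $z$. If there are two, choose the one that comes first on the path.

This vertex is ancestral for $B$ or for $D$, say for $B$. The corresponding directed path from $v$ to $B$ avoids $C$, so it lies in $\Gamma(A\cup B\cup C)$. The initial part of the original path, up to $v$, also lies in this graph. Indeed, if $v$ is the second endpoint of the chosen arc, the first endpoint is either ancestral for $A\cup C$ or not required to be ancestral. So $A$ and $B$ are joined in $\Gamma(A\cup B\cup C)$, a contradiction.

*Step 2. Let $\mathcal N$ be a nonempty set of positive distributions. If their common statements satisfy S6 and include the pairwise statements of $\mathcal G$, then $\mathcal N\subseteq\mathcal M(\overline{\mathcal G})$.*

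For each distribution in $\mathcal N$, the law $p_{\{v\}}(\cdot\mid z)$ is constant on the $\{v\}$-classes. So the pairwise statements of all the arrows absent from $\overline{\mathcal G}$ are common statements. By S1 and S6, L1 holds for $\overline{\mathcal G}$.

Consequently, $p_{\{u,v\}}(\cdot\mid z)$ is constant on the $\{u,v\}$-classes of $\overline{\mathcal G}$. It is a product throughout any class that contains a past where $u\leftrightarrow v$ is absent from $\mathcal G$. This gives the remaining pairwise statements of $\overline{\mathcal G}$. By S1 and S6 again, L2 holds for $\overline{\mathcal G}$.

*Step 3. Conclusion.* The rules S1–S5 always hold in $\mathcal J^*(\mathcal G)$. Step 1, applied to $\overline{\mathcal G}$, shows that (b) implies (a). Step 2, with $\mathcal N=\mathcal M(\mathcal G)$, shows that (a) implies (b).

By Theorem 4.1, two models are equal exactly when their affine spaces in the coordinates $\kappa$ are equal. Such a space determines which arrays $\kappa_D(\cdot\mid z)$ vanish identically and which coincide, and so it determines the terms. Thus, (b) and (c) are equivalent. The last assertion of the theorem follows from Theorem 3.2.

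For the corollary, apply Step 2 with $\mathcal N=\{P\}$. Conversely, $\mathcal J^*(\overline{\mathcal G})$ contains the pairwise statements of $\mathcal G$. Finally, by Theorem 3.1, some positive distribution satisfies exactly the statements in $\mathcal J^*(\overline{\mathcal G})$, and these satisfy S6 by Step 1. □

**Proof of Theorem 5.1.** *Membership.* The $D$-classes are the connected components of a graph on the pasts, in which adjacency is decidable in polynomial time. By the theorem of Savitch [17], class membership, freeness and $\mathrm{pa}_z(D)$ are computable in polynomial space.

A term can be stored as a set and one representative past. To test visibility, we run through $w$, at most $|V|$ terms and two cells, and we accumulate the sum (1) in a counter with polynomially many bits. Running through all pairs $(D,z)$ then decides which vertices share a hyperedge. By Theorem 3.1, the problem is in PSPACE.

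*Hardness.* We use the configuration-to-edge problem of nondeterministic constraint logic, which is PSPACE-complete by Hearn and Demaine [7]. Its input consists of binary variables (the orientations of the edges of a graph), constraints $v_1,\dots,v_n$ on at most three variables each, an assignment satisfying all the constraints, and a variable $e$ with value $0$. The question is whether $e$ can reach the value $1$ by changing one variable at a time, while all the constraints remain satisfied.

Let $T_1$ consist of these variables and one more binary variable $e_0$, with all bidirected arcs present. Let $T_2=\{v_1,\dots,v_n,a,b\}$ consist of binary responses, joined by the path
$$v_1\leftrightarrow\dots\leftrightarrow v_n\leftrightarrow a\leftrightarrow b.$$
The arrows and the labels are as follows.

- For each variable $t$ of the constraint $v_i$, there is an arrow $t\to v_i$. It is absent when the constraint is satisfied for both values of $t$.
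- There are unlabeled arrows $e_0\to a$ and $e_0\to b$.
- There are arrows $e\to a$ and $e\to b$, absent when $x_{e_0}=0$.
- The arc $a\leftrightarrow b$ is absent when $x_e=1$.

This graph is admissible, and each vertex has at most three parents.

Let $z^0$ be the initial assignment, together with $x_{e_0}=0$. No $e_0$-line is flat for $T_2$. At a satisfying assignment with $x_{e_0}=0$, any other line is flat for $T_2$ exactly when changing its variable is a legal move. Hence, the $T_2$-class of $z^0$ is the set of reachable assignments.

Consider $\langle a,b\mid c\rangle$, where $c$ consists of $z^0$ and of arbitrary values for $v_1,\dots,v_n$. The only past of $T_2$ agreeing with $c$ is $z^0$.

Suppose that an assignment with $x_e=1$ is reachable. It belongs to the $D$-class of $z^0$ for every $D\subseteq T_2$, and there $b$ has no bidirected arc. So no set containing $b$ and another vertex is free at $z^0$. Since $T_1\subseteq C$, the vertex $b$ is isolated in $\mathcal H(W,c)$, and the statement is valid.

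Otherwise, $T_2$ is free at $z^0$. It is also visible, because $T_2\subseteq W$. So $a$ and $b$ share a hyperedge, and the statement is not valid. □

**Proof of Theorem 5.2.** Let $\Phi_0$ and $\Phi_1$ be 3-CNF formulas on $u_1,\dots,u_n$, without tautological clauses. Add variables $u_0,u'_1,\dots,u'_n$. Let $\Phi=\varphi_1\wedge\dots\wedge\varphi_m$ consist of the clauses expressing $u'_i=1-u_i$, the clauses of $\Phi_0$ enlarged by $u_0$, and the clauses of $\Phi_1$ enlarged by $\neg u_0$. If $|y|$ denotes the number of ones in an assignment $y$, then
$$\sigma=\sum_y(-1)^{|y|}\Phi(y)=(-1)^n(\#\Phi_0-\#\Phi_1).$$

Take the graph of Example 3.1, where $N$ consists of the variables of $\Phi$ and of new variables $q_1,\dots,q_m$. Put $\psi_i=q_i\wedge\varphi_i$. Add binary vertices $r_1,\dots,r_m$, each forming a later component. Let $t\to r_i$ be absent exactly on the $t$-lines where $\psi_i$ is constant.

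The graph is admissible, and each $r_i$ has at most five parents. Both level sets of $\psi_i$ are connected under changes of one coordinate, so they are the two $\{r_i\}$-classes. The component $T_2$ has only $2(|N|+1)$ pasts. Therefore, class membership and freeness are decidable in polynomial time.

Consider $\langle\{r_1,\dots,r_m\},b\mid z^0\rangle$. By (3),
$$F_2(z^0,y)=\lambda_{b,y_b}\prod_{i=1}^m\big(\alpha_i+\beta_i\psi_i(y)\big),$$
where $\alpha_i$ and $\beta_i$ are polynomials not depending on $y$, and $\beta_i\neq0$. In the expansion of the product, any summand that omits $\psi_i$ does not depend on $q_i$. Hence, the alternating sum over $T_2$ equals
$$\pm(\lambda_{b,0}-\lambda_{b,1})\,\beta_1\cdots\beta_m\,\sigma.$$
By Lemma A.1, $T_2$ is visible at $z^0$ if and only if $\sigma\ne0$.

By Example 3.1, $T_2$ is the only set containing $b$ and another vertex that is free at $z^0$. Moreover, no $\psi_i$ depends on $b$. If $\sigma=0$, then $b$ is isolated in $\mathcal H(W,z^0)$. If $\sigma\neq0$, the hyperedge $T_2$ joins $b$ to $q_1$, and $q_1$ shares a hyperedge with $r_1$. By Theorem 3.1, the statement is valid exactly when $\#\Phi_0=\#\Phi_1$. □
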